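# AN ELEMENTARY PROOF OF A SENSITIVITY THEOREM FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Shapiro's theorem on smooth, finite-dimensional generalized equations whose closed convex constraint set is cone reducible. The theorem provides an upper Lipschitz estimate when the homogeneous linearized problem has only the zero solution, and it describes limits of difference quotients of solutions. Both assertions follow from a single inequality, and the only tool beyond elementary calculus and convexity is the inverse function theorem. In the second assertion the multiplier must be shifted by a curvature term; an example shows that the published statement fails without this shift.

## 1. Introduction

Consider the parameterized generalized equations

$$(GE_u)\qquad F(x,u)+D_xG(x,u)^*\lambda=0,\qquad \lambda\in N_K(G(x,u)). \tag{1.1}$$

Here $X$, $Y$, and $U$ are finite-dimensional Euclidean spaces and $K\subset Y$ is closed and convex. We fix a solution $(x_0,\lambda_0)$ of $(GE_{u_0})$ and put $y_0:=G(x_0,u_0)$. Throughout, $F:X\times U\to X$ is of class $C^1$ and $G:X\times U\to Y$ is of class $C^2$ near $(x_0,u_0)$. The model covers first-order optimality systems, where $F=D_xf$, and variational inequalities, where $G(x,u)=x$.

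For $K$ cone reducible at $y_0$, Shapiro [11, Theorem 5.1] associates with (1.1) a linearized problem containing a curvature term and makes two assertions. First, if the homogeneous linearized problem has only the zero solution, then

$$\|x-x_0\|+\|\lambda-\lambda_0\|\le\kappa\|u-u_0\|$$

for all solutions with $(x,u)$ near $(x_0,u_0)$. The multiplier $\lambda$ is not assumed to be near $\lambda_0$. Second, limits of difference quotients of solutions satisfy the linearized problem. We prove the first assertion as stated. The second is false as printed (Example 4.1), because the multiplier of the linearized problem differs from the limit of the multiplier quotients by a curvature term. We prove it with this correction, which is the form that the argument of [11] supports.

The proof in [11] replaces (1.1) by a reduced system with new multipliers and passes to the limit in its complementarity conditions. To make the multipliers converge, it derives a constraint qualification and applies a stability theorem [2, Proposition 4.47]. The results are then translated back to (1.1).

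A later route combines the criterion of King and Rockafellar [6] and Levy [7] with a formula for the graphical derivative of $N_K$. That formula has been obtained from directional differentiability of the metric projection (see [1], [4, Lemma 10], and [8, Lemma 2.5]), by conic duality [5], and through parabolic regularity [9]. It is stated in [10, Proposition 3.7], and the correctly shifted linearization appears in [10, Corollary 3.8]. These works prove more than the theorem requires. However, the criterion controls only multipliers near $\lambda_0$, so the first assertion needs a further step.

Our argument has two ingredients. The first is an exact inequality satisfied by every normal vector to $K$ at every point near $y_0$ (Lemma 2.2). It comes from following one arc in $K$, and its limit is the linearized inclusion, curvature term included. The second is the observation that this limit can be taken along *any* positive scaling sequence, whether or not it tends to zero (Lemma 3.1). Hence the multipliers need not be shown to converge, or even to be bounded. No reduced system, constraint qualification, multiplier estimate, or calculus of normal cones or second-order tangent sets is used.

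Several devices are borrowed. Cone reducibility is from [2], and the coordinates in Lemma 2.1 are the classical normal form of a submersion. Testing a variational inequality along well-chosen feasible points is a standard way to identify limits of difference quotients (see, e.g., [3]). The normalization in the proof of Theorem 4.1 is that of [6, 7] and [11, Lemma 4.2]. Our contribution is the short derivation through Lemmas 2.2 and 3.1.

We write $T_K(y)$ and $N_K(y)$ for the tangent and normal cones of convex analysis, both empty if $y\notin K$, and $C^-$ for the polar of a cone $C$. The support function of a set $S$ is $\sigma(\cdot,S)$. Derivatives of $G$ written without an argument are taken at $(x_0,u_0)$. We repeatedly use the following fact. If a mapping $g$ is differentiable at $a$, then for any numbers $t_n>0$,

$$a_n\to a,\quad \frac{a_n-a}{t_n}\to b\qquad\Longrightarrow\qquad \frac{g(a_n)-g(a)}{t_n}\to Dg(a)b. \tag{1.2}$$

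Indeed, the remainder is $o(\|a_n-a\|)/t_n$, and $\|a_n-a\|/t_n$ is bounded. It is not required that $t_n\to0$.

## 2. Reduction to the Tangent Cone

**Definition 2.1** ([2, Definition 3.135]). The set $K$ is *cone reducible* at $y_0$ if, for some open neighborhood $\mathcal V$ of $y_0$,

$$K\cap\mathcal V=\{y\in\mathcal V:\Xi(y)\in Q\},$$

where $Q$ is a pointed closed convex cone in a Euclidean space $Z$, the mapping $\Xi:\mathcal V\to Z$ is of class $C^2$, $\Xi(y_0)=0$, and $A:=D\Xi(y_0)$ is onto.

We assume this from now on, although pointedness of $Q$ plays no role. Put

$$T:=T_K(y_0),\qquad \mathcal K:=\{z\in T:\langle\lambda_0,z\rangle=0\}.$$

Choose a linear mapping $B:Z\to Y$ with $AB=I$, and define

$$\Psi(y):=(I-BA)(y-y_0)+B\,\Xi(y).$$

Then $\Psi(y_0)=0$, $D\Psi(y_0)=I$, and $A\Psi=\Xi$. By the inverse function theorem, $\Psi$ is a $C^2$ diffeomorphism of an open neighborhood $\mathcal W\subset\mathcal V$ of $y_0$ onto an open neighborhood of $0\in Y$.

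**Lemma 2.1.** *We have $T=A^{-1}(Q)$. A point $y\in\mathcal W$ belongs to $K$ if and only if $\Psi(y)\in T$.*

**Proof.** Since $A\Psi=\Xi$, the second statement holds with the closed cone $C:=A^{-1}(Q)$ in place of $T$. If $z\in C$, then the arc $\Psi^{-1}(tz)$ lies in $K$ for small $t\ge0$ and has initial velocity $z$, so $z\in T$. Conversely, if $y_n\in K$, $t_n\downarrow0$, and $(y_n-y_0)/t_n\to z$, then $\Psi(y_n)/t_n\to z$ by (1.2), so $z\in C$. ∎

The curvature of $K$ enters through one scalar function and its Hessian:

$$\varphi(y):=\langle\lambda_0,\Psi(y)\rangle,\qquad H:=\nabla^2\varphi(y_0).$$

Since $\lambda_0\in T^-$, we have

$$\varphi(y_0)=0,\qquad \nabla\varphi(y_0)=\lambda_0,\qquad \varphi\le0\ \text{ on } K\cap\mathcal W. \tag{2.1}$$

To compare with [11], note that $\lambda_0$ is orthogonal to the subspace $\ker A\subset T$. Thus $\lambda_0=A^*\mu_0$ for a unique $\mu_0\in Z$, and $\varphi=\langle\mu_0,\Xi(\cdot)\rangle$. So $H$ is the operator denoted there by $D^2\Xi(y_0)^*\mu_0$.

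**Lemma 2.2.** *For all $y\in K\cap\mathcal W$, $\lambda\in N_K(y)$, and $z\in\mathcal K$,*

$$\big\langle\lambda-\nabla\varphi(y),\ D\Psi(y)^{-1}\big(z-\Psi(y)\big)\big\rangle\le0. \tag{2.2}$$

**Proof.** Since $T$ is convex, Lemma 2.1 shows that the arc

$$s\mapsto\Psi^{-1}\big((1-s)\Psi(y)+sz\big)$$

lies in $K$ for small $s\ge0$. It leaves $y$ with velocity $e:=D\Psi(y)^{-1}(z-\Psi(y))$. Therefore

$$\langle\lambda,e\rangle\le0\le-\varphi(y)=\langle\lambda_0,z-\Psi(y)\rangle=\langle\nabla\varphi(y),e\rangle.\qquad ∎$$

## 3. Linearization of the Generalized Equations

Put $L(x,u):=F(x,u)+D_xG(x,u)^*\lambda_0$. This mapping is of class $C^1$ near $(x_0,u_0)$ and vanishes at that point. For $d\in U$, the linearized generalized equations [11, (5.4)–(5.5)] in the unknowns $(h,\zeta)\in X\times Y$ are

$$DL(x_0,u_0)(h,d)+D_xG^*\zeta+\Delta(h,d)=0, \tag{3.1}$$

$$DG(h,d)\in N_{\mathcal K^-}(\zeta), \tag{3.2}$$

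where

$$\Delta(h,d):=D_xG^*\,H\,DG(h,d). \tag{3.3}$$

With $w:=DG(h,d)$, condition (3.2) is equivalent to $\zeta\in N_{\mathcal K}(w)$. Indeed, each of the two says that $w\in\mathcal K$, $\zeta\in\mathcal K^-$, and $\langle\zeta,w\rangle=0$.

**Lemma 3.1.** *Let $(x_n,\lambda_n)$ solve $(GE_{u_n})$, where $(x_n,u_n)\to(x_0,u_0)$. Let $t_n$ be any positive numbers such that*

$$t_n^{-1}(x_n-x_0,\ u_n-u_0,\ \lambda_n-\lambda_0)\to(h,d,v),$$

*and put $w:=DG(h,d)$. Then $(h,\,v-Hw)$ solves (3.1)–(3.2).*

**Proof.** Write $y_n:=G(x_n,u_n)$, $w_n:=(y_n-y_0)/t_n$, and $v_n:=(\lambda_n-\lambda_0)/t_n$. Then $y_n\to y_0$, and $w_n\to w$ by (1.2).

Dividing the equation in (1.1) by $t_n$ gives

$$t_n^{-1}L(x_n,u_n)+D_xG(x_n,u_n)^*v_n=0.$$

By (1.2), the limit is $DL(x_0,u_0)(h,d)+D_xG^*v=0$. This is (3.1) with $\zeta=v-Hw$.

Since $K$ is convex, $w_n\in T$, and hence $w\in T$. Since $\lambda_n\in N_K(y_n)$ and $y_0\in K$,

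$$0\le\langle\lambda_n,w_n\rangle=\langle\lambda_0,w_n\rangle+\langle v_n,y_n-y_0\rangle\ \longrightarrow\ \langle\lambda_0,w\rangle\le0.$$

Thus $w\in\mathcal K$.

Now fix $z\in\mathcal K$. For large $n$, apply (2.2) to $y_n$, $\lambda_n$, and $t_nz$, and divide by $t_n^2$:

$$\Big\langle v_n-\frac{\nabla\varphi(y_n)-\lambda_0}{t_n},\ D\Psi(y_n)^{-1}\Big(z-\frac{\Psi(y_n)}{t_n}\Big)\Big\rangle\le0.$$

By (1.2), the two fractions tend to $Hw$ and $w$, respectively, while $D\Psi(y_n)^{-1}\to I$. Hence $\langle v-Hw,\,z-w\rangle\le0$ for every $z\in\mathcal K$. This means that $v-Hw\in N_{\mathcal K}(w)$, which is (3.2). ∎

## 4. Sensitivity Analysis of the Generalized Equations

In [11] the term $\Delta$ is introduced by (3.3) and then expressed through the second-order tangent set

$$T_K^2(y_0,w):=\big\{q\in Y:\operatorname{dist}\big(y_0+tw+\tfrac12t^2q,\,K\big)=o(t^2),\ t\downarrow0\big\}.$$

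The underlying identity [2, (3.274)] is not needed in the proof of the theorem. We include a direct proof so that both descriptions of $\Delta$ are covered.

**Proposition 4.1.** *For every $w\in\mathcal K$, we have $\sigma\big(\lambda_0,T_K^2(y_0,w)\big)=-\langle w,Hw\rangle$.*

**Proof.** If $q\in T_K^2(y_0,w)$, there are points $y(t)=y_0+tw+\frac12t^2q+o(t^2)$ in $K$. By (2.1) and Taylor's formula,

$$0\ge\varphi(y(t))=\tfrac12t^2\big(\langle\lambda_0,q\rangle+\langle w,Hw\rangle\big)+o(t^2).$$

Hence $\langle\lambda_0,q\rangle\le-\langle w,Hw\rangle$. The $C^2$ arc $y(t):=\Psi^{-1}(tw)$ lies in $K$ for small $t\ge0$, and $\varphi$ vanishes along it. So equality is attained at $q=y''(0)$. ∎

Thus $\Delta(h,d)$ is $-\frac12$ times the gradient in $h$ of the quadratic function $-\langle DG(h,d),H\,DG(h,d)\rangle$, which represents the sigma term when $DG(h,d)\in\mathcal K$. This is the description in [11, (5.6)].

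**Theorem 4.1.** *Under the standing assumptions of Section 1, let $K$ be cone reducible at $y_0$.*

(i) *Suppose that $(0,0)$ is the only solution of (3.1)–(3.2) for $d=0$. Then there are $\kappa>0$ and neighborhoods $\mathcal N_{x_0}$ of $x_0$ and $\mathcal N_{u_0}$ of $u_0$ such that every solution $(x,\lambda)$ of $(GE_u)$ with $u\in\mathcal N_{u_0}$ and $x\in\mathcal N_{x_0}$ satisfies*

$$\|x-x_0\|+\|\lambda-\lambda_0\|\le\kappa\|u-u_0\|.$$

(ii) *Let $u(t)=u_0+td+o(t)$, and let $(\bar x(t),\bar\lambda(t))$ solve $(GE_{u(t)})$. If $(\bar h,\bar v)$ is an accumulation point of $t^{-1}(\bar x(t)-x_0,\ \bar\lambda(t)-\lambda_0)$ as $t\downarrow0$, then $(\bar h,\bar\zeta)$ solves (3.1)–(3.2), where*

$$\bar\zeta:=\bar v-H\,DG(\bar h,d). \tag{4.1}$$

**Proof.** (i) Suppose the conclusion fails. Then there are solutions $(x_n,\lambda_n)$ of $(GE_{u_n})$ with $(x_n,u_n)\to(x_0,u_0)$ and

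$$t_n:=\|x_n-x_0\|+\|\lambda_n-\lambda_0\|>n\|u_n-u_0\|.$$

Along a subsequence, $t_n^{-1}(x_n-x_0,\,u_n-u_0,\,\lambda_n-\lambda_0)$ converges to a point $(h,0,v)$ with $\|h\|+\|v\|=1$. By Lemma 3.1, the pair $(h,\ v-H\,D_xG\,h)$ solves (3.1)–(3.2) for $d=0$. The hypothesis gives $h=0$ and then $v=0$, a contradiction.

(ii) Choose $t_n\downarrow0$ along which the quotients converge to $(\bar h,\bar v)$. Then $\bar x(t_n)\to x_0$, $u(t_n)\to u_0$, and $(u(t_n)-u_0)/t_n\to d$, so Lemma 3.1 applies. ∎

**Remark 4.1.** The sigma term determines the quadratic form of $H$ only on $\mathcal K$, but this causes no ambiguity. Let $H'$ be a self-adjoint operator with the same quadratic form on $\mathcal K$. Since $\mathcal K$ is a convex cone, polarization shows that $(H-H')w$ is orthogonal to $\mathcal K$ for all $w\in\mathcal K$. Hence the substitution $\zeta\mapsto\zeta+(H-H')DG(h,d)$ carries the solutions of (3.1)–(3.2) for $H$ bijectively onto those for $H'$. Theorem 4.1 therefore also holds with $H'$ in (3.3) and (4.1).

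Part (i) is exactly [11, Theorem 5.1(i)]. Part (ii) is printed in [11] with $\bar\zeta=\bar v$. In the derivation given there, however, $\bar\zeta=A^*\bar\eta$, where $\bar\eta$ is a limit of difference quotients of the reduced multipliers $\mu$ defined by $\lambda=D\Xi(y)^*\mu$. Differentiating this relation gives $\bar v=A^*\bar\eta+H\,DG(\bar h,d)$, which is (4.1). The two formulations agree when $H=0$, in particular when $\Xi$ is affine. In general the shift cannot be omitted.

**Example 4.1.** Let $X=Y=U=\mathbb R^2$, let $K$ be the closed unit disk, and take $F(x,u):=x-u$ and $G(x,u):=x$. For $\|u\|>1$, the solution of $(GE_u)$ is

$$x=u/\|u\|,\qquad \lambda=u-x.$$

Along the path $u(t):=(2,t)$, we have $x_0=\lambda_0=(1,0)$ and $\bar h=\bar v=(0,\frac12)$. Here $\mathcal K=\{0\}\times\mathbb R$ and $\mathcal K^-=\mathbb R\times\{0\}$. Since $\bar v\notin\mathcal K^-$, the pair $(\bar h,\bar v)$ violates (3.2), however $\Delta$ is interpreted.

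On the other hand, the reduction $\Xi(y):=\frac12(\|y\|^2-1)$, $Q:=\mathbb R_-$ gives $\mu_0=1$ and $H=I$. Formula (4.1) yields $\bar\zeta=0$. This satisfies (3.2), and also (3.1), which reads $2\bar h-d+\bar\zeta=0$ with $d=(0,1)$.
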